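# The Exact Cost of Label Skew in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Federated learning (FL) with an untrusted server must cope with privacy and skewed labels at once. For a class of $M$ hypotheses, either difficulty alone can be overcome with $O(\log M)$ records per label. We determine exactly what the two cost together. Join two labels by an edge when some client holds enough records of both. For every bounded loss, and for sample sizes between $\log M$ and nearly $\sqrt M$, the minimax excess risk over all interactive private protocols converges to an explicit functional of this graph. For classification with $C$ balanced labels, it equals $1-\chi_f/C$, where $\chi_f$ is the fractional chromatic number. For cross-entropy, it is given by Körner's graph entropy. Hence label skew is harmless exactly when every two labels meet at some client, and two labels per client can suffice. If the output must belong to the hypothesis class, the classification cost is instead determined by a Hellinger distance.

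**Keywords:** federated learning; differential privacy; non-IID data; fractional chromatic number; graph entropy; Hellinger distance

**MSC:** 68P27; 68Q32; 05C72

## 1. Introduction

Federated learning (FL) trains one model on data that stay with several clients [1]. The clients often hold very different labels, and accuracy is observed to fall as the number of labels per client decreases [2,3]. If the server is not trusted, the clients' messages must also satisfy differential privacy (DP). Tan, Wu and Tao [4] address both issues. They weight noisy local models using the Hellinger distance between each client's label distribution and the balanced one. Their work raises a basic question. Given the table of label counts, how much accuracy can *any* private protocol attain, and which property of the table decides this?

Existing theory answers this question when data are plentiful. For convex Lipschitz losses in dimension $d$, heterogeneous clients attain the optimal rate of IID clients [5,6], whose privacy term grows like $\sqrt d$. Optimal rates are also known for nonparametric regression [7]. The situation is different for general hypothesis classes. A trusted server learns any class of $M$ hypotheses from $O(\log M)$ records [8,9], and so does a single client that holds every label. In contrast, selecting among $M$ candidates needs polynomially many records under local DP [10,11], robust shuffle DP [12] and noisy aggregation [13]. Two-party DP is also known to be weaker than a trusted server [14].

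Label-skewed FL lies between these cases. Each client can select privately on its own labels, but no client can evaluate the global risk. The results above do not say how much such partial selections can achieve together. We determine that amount.

Our contributions are the following.

(1) We identify the minimax excess risk, including its constant, for every bounded loss and every pattern of label ownership (Theorem 5). It depends on the pattern only through the graph $\Gamma$ of label pairs that meet at a client. For $C$ balanced labels, its value is
$$1-\frac{\chi_f(\Gamma)}{C}\quad\text{for classification},\qquad \log C-\operatorname{Ent}(\Gamma)\quad\text{for cross-entropy}.$$
Here $\operatorname{Ent}(\Gamma)$ is the graph entropy of Körner [15], and the second formula is the limit as the clipping of predicted probabilities is removed.

(2) We attain this value with a boosting algorithm in which each message depends on records of two labels only. It satisfies pure DP and does not assume that any hypothesis is accurate.

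(3) We prove the matching lower bound for approximate DP, with arbitrary interaction, message length, computation and output model.

(4) We show that the Hellinger distance gives the exact answer for classifiers that must be chosen from the hypothesis class. We also obtain the exact value for feature skew, a setting left open in [4].

Section 2 defines the problem, and Section 3 gives the algorithm. Section 4 studies privacy and its consequences. Section 5 proves the matching risk bounds, and Section 6 evaluates them. Sections 7 and 8 contain the discussion and conclusions.

## 2. Preliminary

This section fixes the learning model and the privacy requirement, and defines the quantity that measures label skew. Logarithms are natural, and $[C]=\{1,\dots,C\}$.

### 2.1. Federated Learning

There are $N$ clients, $C\ge2$ labels and a finite feature space $\mathcal X$. Client $k$ holds $n_{kc}$ records with label $c$. Their features are drawn independently from an unknown distribution $P_c$, common to all clients. As in [4], the label counts are public. We write $D_k$ for the data of client $k$, and put $n_k=\sum_c n_{kc}\ge1$ and $n=\sum_k n_k$.

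Fix a target label distribution $q$ with positive entries. Fix also a compact action set $\mathcal A$ and a continuous loss $\ell:\mathcal A\times[C]\to[0,1]$. The risk of a predictor $h:\mathcal X\to\mathcal A$ is
$$F(h)=\sum_{c=1}^C q_c\,\mathbb E_{x\sim P_c}\,\ell(h(x),c).$$
The aim is to compete with a known class $\mathcal H$ of at most $M\ge2$ predictors.

A *protocol* is a finite sequence of messages. Each is produced by a client or by the server from its own data, its own randomness and the earlier messages. The server has no data. The last message is a predictor $\hat h$, which need not belong to $\mathcal H$. The sequence $\Pi$ of all messages is the *transcript*.

Given the earlier messages, the law of the next one depends on the data only through the sender's data. Multiplying the conditional densities gives the usual rectangle property [16]: with respect to a measure $\mu$ that does not depend on the data, $\Pi$ has a density of the form
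$$\prod_{k=1}^N w_k(\pi,D_k).\tag{1}$$

### 2.2. Differential Privacy

**Definition 1** ([17])**.** *A protocol is $(\varepsilon,\delta)$-DP if, for all datasets $D,D'$ that differ in the features of one record and all events $E$,*
$$\Pr[\Pi(D)\in E]\le \exp(\varepsilon)\Pr[\Pi(D')\in E]+\delta .$$

We assume $0<\varepsilon\le1$. The minimax excess risk is
$$\mathcal E_M=\sup_{\mathcal X,\ |\mathcal H|\le M}\ \ \inf_{(\varepsilon,\delta)\text{-DP protocols}}\ \ \sup_{P_1,\dots,P_C}\Big(\mathbb E F(\hat h)-\min_{h\in\mathcal H}F(h)\Big).$$

**Lemma 1** (Exponential mechanism [9])**.** *Suppose that changing one record changes each score $Q(h)$, $h\in\mathcal H$, by at most $\Delta$. Drawing $h$ with probability proportional to $\exp(\varepsilon Q(h)/(2\Delta))$ is $(\varepsilon,0)$-DP, and $\mathbb E\,Q(h)\ge\max Q-2\Delta\log M/\varepsilon$.*

The bound on the expectation holds because the sampling distribution has entropy at most $\log M$.

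### 2.3. Impact of Non-IID Data

**Definition 2.** *For $m\ge1$, let $S_k(m)=\{c:n_{kc}\ge m\}$. The co-occurrence graph $\Gamma_m$ has vertex set $[C]$. Two distinct labels are adjacent if both belong to some $S_k(m)$.*

For $p\in\mathbb R_+^C$ and $U\subseteq[C]$, let $p_U$ be $p$ with the coordinates outside $U$ set to zero, and let $p(U)=\sum_{c\in U}p_c$. Given a graph $\Gamma$ on $[C]$, the *components of $p$* are the connected components of the subgraph induced by the support of $p$. Define
$$B(p)=\min_{a\in\mathcal A}\sum_c p_c\,\ell(a,c),\qquad \varphi(p)=B(p)-\sum_{W\text{ component of }p}B(p_W),$$
and
$$V(\Gamma)=\sup\Big\{\sum_z\varphi(p^z):\ p^z\in\mathbb R_+^C,\ \sum_z p^z=q\Big\},\tag{2}$$
where the sums are finite.

A decomposition in (2) is a joint law of the label and a context $z$. The term $\varphi(p^z)$ is the value, in context $z$, of being told which component contains the label. We will show that this is exactly the information that private clients cannot recover.

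**Lemma 2.** *For all $p$ and $U$, we have $0\le\varphi(p)\le\varphi(p_U)+p([C]\setminus U)$. Moreover,*
$$V(\Gamma)=\min\big\{\langle\lambda,q\rangle:\ \lambda\in[0,1]^C,\ \ \varphi(p)\le\langle\lambda,p\rangle\text{ for all }p\in\mathbb R_+^C\big\}.\tag{3}$$

Appendix A proves Lemma 2.

## 3. System Model

This section describes our pairwise algorithm, PW-DPFL.

For motivation, consider classification when some hypothesis makes no errors. A client holding both ends of an edge can select a hypothesis that is accurate on those two labels. At a test point, the labels that win all their edges form an independent set, which usually contains the true label. This is one-versus-one classification [18] on an incomplete graph.

When no hypothesis is perfect, pairwise winners need not combine into a good predictor. We therefore maintain a distribution $p(x)$ over labels and correct it repeatedly, as in boosting for omniprediction [19,20] and in Blackwell approachability [21]. The main step is to split the regret into terms that each involve a single edge.

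Fix a minimizer $\lambda$ in (3) and a threshold $0<\tau\le1/C$. For a probability vector $p$, let $A=\{c:p_c\ge\tau\}$, and let $a(p)$ be an action attaining $B(p_A)$. Fix a spanning tree of each component $W$ of $p_A$. Define $u^0(p)\in\mathbb R^C$ by
$$u^0(p)_c=\begin{cases}\ell(a(p),c)-\lambda_c-B(p_W)/p(W),&c\in W,\\ 1,&c\notin A.\end{cases}$$

For a competing action $a'$ and $c\in W$, put
$$v_c=\frac{1}{p(W)}\sum_{i\in W}p_i\,\ell(a',i)-\ell(a',c).$$
Then $\sum_{c\in W}p_cv_c=0$. If $e=\{c,c'\}$ is a tree edge, let $W_{e,c}$ be the part of its tree that contains $c$ after $e$ is removed. Define
$$u^e(p,a')=\Big(\sum_{i\in W_{e,c}}p_iv_i\Big)\Big(\frac{\mathbf 1_c}{p_c}-\frac{\mathbf 1_{c'}}{p_{c'}}\Big),\tag{4}$$
where $\mathbf 1_c$ is a coordinate vector. Exchanging $c$ and $c'$ changes the sign of both factors, so (4) is well defined. For all other edges, set $u^e=0$.

**Lemma 3.** *The vector $u^e(p,a')$ is supported on $e$, and*
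$$\|u^e\|_\infty\le1/\tau,\qquad\langle p,u^e\rangle=0,\qquad\|u^0\|_\infty\le2,\qquad\langle p,u^0\rangle\le C\tau.$$
*For every action $a'$ and label $y$,*
$$\ell(a(p),y)-\ell(a',y)-\lambda_y\le u^0(p)_y+\sum_e u^e(p,a')_y.\tag{5}$$

Appendix B proves Lemma 3.

**Algorithm 1: PW-DPFL**

**Input:** number of rounds $R$; batch size $b$; threshold $\tau$; the graph $\Gamma=\Gamma_m$, where $m\ge(C-1)Rb$.

**Output:** a predictor $\hat h$.

1. The server assigns each edge $e$ to a client $k$ with $e\subseteq S_k(m)$. It sets $\eta=(\tau/C)\sqrt{2\log C/R}$ and lets $p_1(x)$ be uniform for every $x$.
2. For $t=1,\dots,R$:
   - For each edge $e$, its client takes a batch $D_{t,e,c}$ of $b$ unused records of each label $c\in e$. It computes
   $$\widehat Q_{t,e}(h)=\sum_{c\in e}\frac{q_c}{b}\sum_{x\in D_{t,e,c}}u^e\big(p_t(x),h(x)\big)_c .$$
   It sends a hypothesis $h_{t,e}\in\mathcal H$ drawn with probability proportional to $\exp\big(\varepsilon\tau b\,\widehat Q_{t,e}(h)/(4q(e))\big)$.
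   - The server defines
   $$u_t(x)=u^0(p_t(x))+\sum_e u^e\big(p_t(x),h_{t,e}(x)\big),\qquad p_{t+1}(x)_c\propto p_t(x)_c\exp\big(\eta\,u_t(x)_c\big).$$
3. The server draws $t$ uniformly from $[R]$ and returns $\hat h(x)=a(p_t(x))$.

The function $p_t$ is determined by the hypotheses selected earlier. Each edge therefore costs only $\lceil\log_2M\rceil$ bits per round.

## 4. Privacy Analysis

We first verify that Algorithm 1 is private. We then bound the information in an arbitrary private transcript. Finally, we show that such a transcript cannot reveal a feature that looks ordinary to each client separately.

### 4.1. Sensitivity and Privacy Guarantee

**Theorem 1.** *PW-DPFL is $(\varepsilon,0)$-DP.*

**Proof of Theorem 1.** Fix the earlier messages. By Lemma 3, one record changes $\widehat Q_{t,e}(h)$ by at most $2q(e)/(\tau b)$. Lemma 1 shows that the conditional law of $h_{t,e}$ is $(\varepsilon,0)$-DP. Each record enters the conditional law of at most one message. Changing it therefore changes the probability of any transcript by a factor of at most $\exp(\varepsilon)$. □

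### 4.2. Information in a Private Transcript

In the rest of this section, record $i$ is a vector $x_i\in[C]^M$. The protocol is $(\varepsilon_k,\delta)$-DP for the records of client $k$, where $\varepsilon_k\le1$. Fix an integer $K\ge1$ and a number $T>0$. For $g\in[C]$ and $s\in[0,T]$, define a distribution on $[C]$ by
$$\nu_{g,s}(v)=\frac{\exp(s\,\mathbf 1\{v=g\})}{\exp(s)+C-1}.$$

Each record $i$ has fixed *targets* $g_i^1,\dots,g_i^K,g_i^*\in[C]$. Each client $k$ has a *type* $\kappa(k)\in[K]$. A record $i$ of client $k$ is *exceptional* if $g_i^*\ne g_i^{\kappa(k)}$. Suppose that client $k$ has at most $r_k$ exceptional records. We compare two models.

- **Decoy model.** Independently for $j\in[M]$, draw $\theta_j=(\kappa_j,s_j)$. The index $\kappa_j$ is uniform on $[K]$. Independently, $s_j$ equals $T$ with probability $1/2$ and is otherwise uniform on $[0,T]$. Given $\theta$, draw all entries $x_{ij}\sim\nu_{g_i^{\kappa_j},s_j}$ independently.
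- **Planted model.** Draw $\theta$ in the same way, choose $J$ uniformly from $[M]$, and replace $\theta_J$ by the symbol $*$. This symbol means that $x_{iJ}\sim\nu_{g_i^*,T}$ for all $i$.

Apart from its exceptional records, client $k$ sees the planted column as a decoy with parameter $(\kappa(k),T)$. Different clients see it as different decoys.

By (1), the transcript law $\mathsf P_\theta$ has density $\prod_k f_k(\pi;\theta)$, where $f_k(\pi;\theta)=\mathbb E_\theta\,w_k(\pi,D_k)$. All datasets have positive probability. Hence the set on which every $f_k$ is positive does not depend on $\theta$, and we work on that set.

Write $\theta^{j\leftarrow\omega}$ for $\theta$ with its $j$th entry replaced by $\omega$. For a decoy parameter $\theta$, define
$$\sigma_{kj}=\frac{\partial}{\partial s_j}\log f_k,\qquad \mathcal I_j(\theta)=\sum_k\mathbb E_\theta\,\sigma_{kj}^2,\qquad \Psi=\sum_kn_k^2\Big(\frac{\varepsilon_k^2}{M}+4\delta\Big).$$

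**Lemma 4.** *For every decoy parameter $\theta$, we have $\mathbb E_\theta\,\sigma_{kj}\sigma_{lj}=0$ when $k\ne l$, and $\sum_j\mathcal I_j(\theta)\le M\Psi$.*

**Lemma 5.** *Fix a decoy parameter $\theta$ and a client $k$. Let $\mathcal J=\{j:\theta_j=(\kappa(k),T)\}$, and put*
$$\rho_{kj}=\frac{f_k(\pi;\theta^{j\leftarrow*})}{f_k(\pi;\theta^{j\leftarrow(\kappa(k),T)})}.$$
*If $r_k=0$, then $\rho_{kj}=1$. In general,*
$$\sum_{j\in\mathcal J}\mathbb E_\theta(1-\rho_{kj})_+\le2r_k\delta|\mathcal J|+\sqrt{|\mathcal J|\,(6\exp T)^{r_k}} .$$

Appendix C proves both lemmas. The first uses the fingerprinting and score argument of [7,22]. The second uses a max-information argument in the spirit of [23].

### 4.3. Hiding a Planted Feature

Set $\Xi(0)=0$, and for $r\ge1$ set
$$\Xi(r)=2r\delta+\sqrt{2K(6\exp T)^r/M}.$$

**Theorem 2.** *The total variation distance between the transcript laws in the decoy and planted models is at most*
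$$4KT\sqrt\Psi+\sum_k\Xi(r_k).$$

**Proof of Theorem 2.** Fix $\theta$ and $j$. Let $\mathsf P^\omega$ and $\mathbb E^\omega$ refer to the transcript law under $\theta^{j\leftarrow\omega}$. Since $\nu_{g,0}$ is uniform, $\mathsf P^{(\kappa,0)}$ does not depend on $\kappa$. Call this law $\mathsf P^0$, and define
$$\Lambda_\kappa=\int_0^T\mathcal I_j\big(\theta^{j\leftarrow(\kappa,s)}\big)^{1/2}\,ds .$$
Differentiating the density and using the orthogonality in Lemma 4 gives, for every $s$,
$$\operatorname{TV}(\mathsf P^{(\kappa,s)},\mathsf P^0)\le\frac12\int_0^T\mathbb E^{(\kappa,s')}\Big|\sum_k\sigma_{kj}\Big|\,ds'\le\frac{\Lambda_\kappa}2.\tag{6}$$

Next we move only the clients of one type $\kappa$. This leaves the family of decoy laws, so Lemma 4 does not apply directly. Fix $\pi$. Let $G_1(s)$ be the product of $f_k(\pi;\theta^{j\leftarrow(\kappa,s)})$ over clients of type $\kappa$, and let $G_2(s)$ be the same product over the other clients.

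The running minima $\underline G_i(s)=\min_{s'\le s}G_i(s')$ are Lipschitz. They satisfy $0\le\underline G_i\le G_i$ and $|\underline G_i'|\le|G_i'|$ almost everywhere. Therefore
$$\big(G_1(0)-G_1(T)\big)_+G_2(0)\le\underline G_1(0)\underline G_2(0)-\underline G_1(T)\underline G_2(T)\le\int_0^T\big(|G_1'|G_2+G_1|G_2'|\big)\,ds .\tag{7}$$
The right side involves decoy laws only. Put $\beta_\kappa=G_1(T)/G_1(0)$ and integrate (7) against $\mu$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E^0(1-\beta_\kappa)_+\le\int_0^T\mathbb E^{(\kappa,s)}\Big(\Big|\sum_{\kappa(k)=\kappa}\sigma_{kj}\Big|+\Big|\sum_{\kappa(k)\ne\kappa}\sigma_{kj}\Big|\Big)ds\le\sqrt2\,\Lambda_\kappa.\tag{8}$$

The product form of the density yields the exact identity
$$\frac{d\mathsf P^*}{d\mathsf P^0}=\prod_{\kappa=1}^K\Big(\beta_\kappa\prod_{\kappa(k)=\kappa}\rho_{kj}\Big).$$
For $x,y\ge0$, we have $(1-xy)_+\le(1-x)_++(1-y)_+$. Together with (6), this gives
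$$\mathbb E^0\Big(1-\prod_{\kappa(k)=\kappa}\rho_{kj}\Big)_+\le\frac{\Lambda_\kappa}{2}+\sum_{\kappa(k)=\kappa}\mathbb E^{(\kappa,T)}(1-\rho_{kj})_+ .$$
Now $\operatorname{TV}(\mathsf P^*,\mathsf P^0)=\mathbb E^0(1-d\mathsf P^*/d\mathsf P^0)_+$. We bound this by the last display and (8), and use (6) once more to pass from $\mathsf P^0$ to $\mathsf P_\theta$. The result is
$$\operatorname{TV}(\mathsf P^*,\mathsf P_\theta)\le(1+\sqrt2)\sum_\kappa\Lambda_\kappa+\sum_k\mathbb E^{(\kappa(k),T)}(1-\rho_{kj})_+ .\tag{9}$$

It remains to average (9) over $\theta$ and a uniform $j$. The continuous part of the law of $\theta_j$ has density $1/(2KT)$ on $[K]\times[0,T]$. By Lemma 4, the average of $\sum_\kappa\int_0^T\mathcal I_j(\theta^{j\leftarrow(\kappa,s)})\,ds$ is therefore at most $2KT\Psi$. By Cauchy–Schwarz, the average of $\sum_\kappa\Lambda_\kappa$ is at most $KT\sqrt{2\Psi}$.

The value $(\kappa(k),T)$ has probability $1/(2K)$. Hence the $k$th term of the last sum in (9) has average
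$$\frac{2K}{M}\,\mathbb E\sum_{j\in\mathcal J}\mathbb E_\theta(1-\rho_{kj})_+\le\Xi(r_k),$$
by Lemma 5, Jensen's inequality and $\mathbb E|\mathcal J|=M/(2K)$. Convexity of total variation and $(1+\sqrt2)\sqrt2<4$ complete the proof. □

## 5. Convergence Analysis

This section bounds the risk of PW-DPFL and then shows that no private protocol has a smaller limit.

**Theorem 3.** *For every class $\mathcal H$ and all $P_1,\dots,P_C$, PW-DPFL satisfies*
$$\mathbb EF(\hat h)-\min_{h\in\mathcal H}F(h)\le V(\Gamma_m)+C\tau+\frac C\tau\Big(\sqrt{\frac{2\log C}R}+\sqrt{\frac{2\log M}b}+\frac{4\log M}{\varepsilon b}\Big).\tag{10}$$
*Consequently, there is an absolute constant $c_0$ such that, for every $\alpha\in(0,1)$,*
$$m\ge c_0\,\frac{C^9\log C}{\alpha^8\varepsilon}\,\log M\quad\Longrightarrow\quad\mathcal E_M\le V(\Gamma_m)+\alpha .$$

**Proof of Theorem 3.** Let $h^*$ minimize $F$ over $\mathcal H$. Let $(x,y)$ be a fresh example with $y\sim q$ and $x\sim P_y$, and define
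$$Q_{t,e}(h)=\mathbb E_{x,y}\,u^e\big(p_t(x),h(x)\big)_y .$$
Condition on the rounds before $t$. Because $u^e$ is supported on $e$ and the batches are unused, $\widehat Q_{t,e}(h)$ is an unbiased estimate of $Q_{t,e}(h)$. By Hoeffding's lemma, its error is sub-Gaussian with variance proxy $q(e)^2/(\tau^2b)$. Thus
$$\mathbb E\max_h\big(\widehat Q_{t,e}(h)-Q_{t,e}(h)\big)\le\frac{q(e)}\tau\sqrt{\frac{2\log M}b}.$$
Combining this with Lemma 1 gives
$$Q_{t,e}(h^*)\le\mathbb E\,Q_{t,e}(h_{t,e})+\frac{q(e)}{\tau}\,\Delta_b,\qquad\Delta_b=\sqrt{\frac{2\log M}b}+\frac{4\log M}{\varepsilon b}.$$
Apply (5) with $p=p_t(x)$ and $a'=h^*(x)$, and take expectations. Since $\mathbb E\lambda_y=V(\Gamma_m)$ and $\sum_eq(e)\le C$, we obtain
$$\mathbb EF(\hat h)-F(h^*)-V(\Gamma_m)\le\frac1R\sum_{t=1}^R\mathbb E\,u_t(x)_y+\frac C\tau\,\Delta_b.\tag{11}$$

By Lemma 3, $\|u_t(x)\|_\infty\le2+(C-1)/\tau\le C/\tau$ and $\langle p_t(x),u_t(x)\rangle\le C\tau$. The second bound holds although different edges select different hypotheses, because each $u^e$ is separately orthogonal to $p_t(x)$.

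For every fixed $x$ and $y$, the regret bound for exponential weights [24, Theorem 2.2] states that
$$\sum_tu_t(x)_y\le\sum_t\langle p_t(x),u_t(x)\rangle+\frac{\log C}\eta+\frac{\eta RC^2}{2\tau^2}.$$
With our choice of $\eta$, the right side is at most $RC\tau+(C/\tau)\sqrt{2R\log C}$. Substituting into (11) proves (10).

For the last claim, take
$$\tau=\frac{\alpha}{4C},\qquad R=\Big\lceil\frac{512\,C^4\log C}{\alpha^4}\Big\rceil,\qquad b=\Big\lceil\frac{512\,C^4\log M}{\alpha^4\varepsilon}\Big\rceil .$$
Each of the four error terms in (10) is then at most $\alpha/4$. □

**Theorem 4.** *Let $m\ge1$, $\gamma\in(0,1)$ and $T=\log(C/\gamma)$. Let $K\le\min\{N+C,2^C\}$ be the number of distinct sets among $S_1(m),\dots,S_N(m),\{1\},\dots,\{C\}$. Put $r_k=\sum_{c\notin S_k(m)}n_{kc}$. Then*
$$\mathcal E_M\ge V(\Gamma_m)-\gamma-12KT\sqrt{\frac{1+\varepsilon^2\sum_kn_k^2}{M}+4\delta\Big(1+\sum_kn_k^2\Big)}-3\sum_k\Xi(r_k).\tag{12}$$

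**Proof of Theorem 4.** Fix a decomposition $q=\sum_zp^z$. Denote the $K$ distinct sets by $S^1,\dots,S^K$, and choose $\kappa(k)$ so that $S^{\kappa(k)}=S_k(m)$.

Name each component of $p^z$ by its smallest label. For $y$ in the support of $p^z$, let $g^*(z,y)$ be the name of the component containing $y$. Each $S^\kappa$ is a clique of $\Gamma_m$, so it meets at most one component of $p^z$. Let $g^\kappa(z)$ be the name of that component, or $1$ if there is none. Then
$$g^*(z,y)=g^\kappa(z)\quad\text{whenever }y\in S^\kappa\text{ and }p^z_y>0.\tag{13}$$

A feature vector has the form $(z,x_1,\dots,x_M)$. Given the label $y$, draw $z$ with probability $p^z_y/q_y$. Then draw the other coordinates as in Section 4.2, with targets $g^1(z),\dots,g^K(z),g^*(z,y)$. Every decoy or planted parameter thus defines distributions $P_1,\dots,P_C$.

The class $\mathcal H$ consists of $h_1,\dots,h_M$. The predictor $h_j$ plays an action attaining $B(p^z_W)$, where $W$ is the component of $p^z$ containing $x_j$. If there is no such component, it plays an arbitrary action.

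In the planted model, $x_J\ne g^*(z,y)$ with probability at most $C\exp(-T)=\gamma$. Hence
$$F(h_J)\le\sum_z\sum_WB(p^z_W)+\gamma.\tag{14}$$
In the decoy model, the features are independent of the label given $z$ and $\theta$. Hence every predictor $h$, in $\mathcal H$ or not, satisfies
$$F(h)\ge\sum_zB(p^z).\tag{15}$$

The two models have different test distributions, so it is not enough to compare the training transcripts. We add one more client, who holds a fresh test record with label $y\sim q$. After $\hat h$ is announced, this client sends a bit that equals $1$ with probability $(1+\ell_{\rm test})/3$, where $\ell_{\rm test}$ is the loss of $\hat h$ on its record. This probability lies in $[1/3,2/3]$, so the extended protocol is $(1,0)$-DP for the new record. It remains $(\varepsilon,\delta)$-DP for all other records.

Condition on the test label and on the contexts $z$ of all records. These have the same law in both models and are independent of $(\theta,J)$. Give the new client the type corresponding to $\{y\}$. By (13), it has no exceptional record, and client $k$ has at most $r_k$.

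Theorem 2 now bounds the difference between the means of the final bit in the two models. In each model, the unconditional mean of this bit is $(1+\mathbb EF(\hat h))/3$. By (15), the expected risk in the planted model is therefore at least $\sum_zB(p^z)$ minus the last two terms of (12).

Subtracting (14), we find a planted parameter on which the excess risk is at least $\sum_z\varphi(p^z)-\gamma$ minus the same two terms. Taking the supremum over decompositions proves (12). □

To compare the two bounds, fix $C$, $q$, $\ell$ and $\varepsilon$, and let $M\to\infty$. The number of clients, the label counts and $\delta$ may depend on $M$.

**Assumption 1.** *There are a fixed graph $\Gamma$ and positive integers $m_-=o(\log M)$ and $m_+=\omega(\log M)$ such that $\Gamma_{m_-}=\Gamma_{m_+}=\Gamma$.*

**Assumption 2.** *For some constant $c>0$, we have $n\le M^{1/2-c}$. Also, $\delta=o(n^{-2})$, where $\delta=0$ is allowed.*

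Assumption 1 says that no edge is borderline. It allows every client to hold a few records of every label.

**Theorem 5** (Main theorem)**.** *Under Assumptions 1 and 2,*
$$\lim_{M\to\infty}\mathcal E_M=V(\Gamma).$$

**Proof of Theorem 5.** Theorem 3 with $m=m_+$ gives $\limsup\mathcal E_M\le V(\Gamma)+\alpha$ for every $\alpha>0$.

For the converse, apply Theorem 4 with $m=m_-$ and fixed $\gamma$. We have $K\le2^C$ and $\sum_kn_k^2\le n^2$, so the square-root term in (12) tends to zero. Since $r_k\le Cm_-=o(\log M)$, we have $(6C/\gamma)^{r_k}=M^{o(1)}$ uniformly in $k$. Therefore
$$\sum_k\Xi(r_k)\le2n\delta+nM^{-1/2+o(1)}\longrightarrow0.$$
Thus $\liminf\mathcal E_M\ge V(\Gamma)-\gamma$. Let $\gamma\to0$. □

## 6. Examples

We now evaluate the limit in four settings.

**(1) Classification.** Let $\mathcal A=[C]$ and $\ell(a,y)=\mathbf 1\{a\ne y\}$. The weighted fractional chromatic number is
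$$\chi_f(\Gamma,q)=\max\{\langle w,q\rangle:\ w\ge0,\ w(I)\le1\text{ for every independent set }I\}.$$
For uniform $q$, it equals $\chi_f(\Gamma)/C$.

**Corollary 1.** *For classification, $V(\Gamma)=1-\chi_f(\Gamma,q)$. It vanishes if and only if $\Gamma$ is complete.*

**Proof of Corollary 1.** Here $\varphi(p)=\sum_W\max_{c\in W}p_c-\max_cp_c$. For $\lambda\in[0,1]^C$, put $w=1-\lambda$. If $\lambda$ is feasible in (3), testing it on the indicator of an independent set $I$ gives $w(I)\le1$.

Conversely, suppose that these inequalities hold. Given $p$, choose a label of largest mass in each component. These labels form an independent set $I$, and
$$\langle\lambda,p\rangle\ge\sum_{c\in I}(1-w_c)p_c\ge p(I)-\max_cp_c=\varphi(p).$$
So (3) equals $1-\chi_f(\Gamma,q)$. This is zero exactly when the all-ones vector $w$ is feasible, that is, when $\Gamma$ is complete. □

**(2) Cross-entropy.** Let the actions be probability vectors with entries at least $a_0\in(0,1/C)$, and let $\ell(a,y)=-\log a_y$. Theorem 5 applies after rescaling the loss. Write $\operatorname{Ent}$ for Shannon entropy. Körner's graph entropy [15] is
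$$\operatorname{Ent}(\Gamma,q)=\operatorname{Ent}(q)-\max\operatorname{Ent}(Y\mid I),$$
where the maximum is over joint laws of $Y\sim q$ and an independent set $I$ containing $Y$.

**Corollary 2.** *For this loss, $V(\Gamma)$ differs from $\operatorname{Ent}(q)-\operatorname{Ent}(\Gamma,q)$ by at most $-\log(1-Ca_0)$.*

**Proof of Corollary 2.** For a probability vector $p$, the action with entries $(1-Ca_0)p_c+a_0$ shows that
$$\operatorname{Ent}(p)\le B(p)\le\operatorname{Ent}(p)-\log(1-Ca_0).$$
Up to the stated error, (2) is therefore the supremum of $\operatorname{Ent}(W\mid Z)$, where $Z$ is the context and $W$ is the component of $Y$. Taking $Z=I$ gives the value $\operatorname{Ent}(Y\mid I)$.

Conversely, fix any joint law of $(Z,W)$ arising from (2). Given $Z$, draw one label from each component in proportion to $p^Z$, independently of $W$. These labels form an independent set $I$. Let $Y$ be the label drawn from $W$. Then $Y\sim q$, and
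$$\operatorname{Ent}(Y\mid I)\ge\operatorname{Ent}(Y\mid I,Z)=\operatorname{Ent}(W\mid Z).\qquad\square$$

**(3) Feature skew.** Suppose that a fixed number of clients have unrelated feature distributions for each class, and that they train one common classifier. Treat each pair $(k,c)$ as a separate label with target weight $q_{kc}$, and use the loss $\mathbf 1\{a\ne c\}$. If each client has enough records of its classes, the graph consists of one clique per client.

**Corollary 3.** *In this setting, $V(\Gamma)=1-L$, where $L$ is the largest row or column sum of $(q_{kc})$. For uniform weights, $V(\Gamma)=1-1/\min\{N,C\}$.*

**Proof of Corollary 3.** If $p$ is supported on one row, it has at most one component. If it is supported on one column, then $B(p)=0$. In both cases $\varphi(p)=0$, so the first part of Lemma 2 gives $V(\Gamma)\le1-L$.

By the Birkhoff–von Neumann theorem, the doubly substochastic matrix $q/L$ is a convex combination of indicators of matchings. The indicator of a matching with $d$ entries has $\varphi\ge d-1$. This decomposition gives $V(\Gamma)\ge1-L$. □

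**(4) Proper learning and the Hellinger distance.** A protocol is *proper* if $\hat h\in\mathcal H$. The Hellinger distance used in [4] is given by $H^2(p,q)=1-\sum_c\sqrt{p_cq_c}$.

**Theorem 6.** *Consider classification under Assumptions 1 and 2. Suppose that $S_k(m_-)=S_k(m_+)=S_k$ for every $k$, and that the family of distinct sets $S_k$ is fixed and covers $[C]$. Let $H_*=\min_kH\big(q(\cdot\mid S_k),q\big)$. The minimax excess risk of proper protocols converges to*
$$1-\max_kq(S_k)=1-(1-H_*^2)^2 .$$

**Proof of Theorem 6.** The equality follows from $H^2(q(\cdot\mid S),q)=1-\sqrt{q(S)}$.

For the upper bound, a client maximizing $q(S_k)$ applies Lemma 1 to its $q$-weighted empirical accuracy on $S_k$. As in the proof of Theorem 3, its expected risk on those labels is within $o(1)$ of the best in $\mathcal H$. The remaining labels contribute at most $1-q(S_k)$.

For the lower bound, take $\mathcal X=[C]^M$ and $h_j(x)=x_j$. Let $S^1,\dots,S^K$ be the distinct sets $S_k$. A record with label $y$ has target $g^*=y$. Its target $g^\kappa$ equals $y$ if $y\in S^\kappa$, and is a fixed label different from $y$ otherwise.

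A decoy with parameter $(\kappa,s)$ has accuracy
$$q(S^\kappa)\,v+\big(1-q(S^\kappa)\big)\frac{1-v}{C-1},\qquad v=\nu_{g,s}(g)\in[1/C,1].$$
This expression is affine in $v$, with endpoint values $1/C$ and $q(S^\kappa)$. Both are at most $\max_kq(S_k)$, because the sets cover $[C]$. Thus every proper output has risk at least $1-\max_kq(S_k)$ in the decoy model. In the planted model with $T=\log(C/\gamma)$, we have $F(h_J)\le\gamma$.

Add a test client as in Theorem 4, with any type whose set contains its label. Theorem 2 transfers the decoy bound to the planted model. The errors vanish as in Theorem 5, and we let $\gamma\to0$. □

Table 1 compares four federations with ten balanced labels and 180 clients. Each client holds equally many records of the two ends of one edge, and all edges are used equally often. In every row, the pooled data are balanced and every client has the same Hellinger distance, about $0.74$, from the balanced distribution. That distance therefore cannot determine the risk of unrestricted protocols.

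**Table 1.** Limiting minimax excess classification error.

| Co-occurrence graph | $\chi_f$ | All private protocols | Proper private protocols |
|---|---|---|---|
| Five disjoint edges | 2 | 80% | 80% |
| Two disjoint 5-cycles | 5/2 | 75% | 80% |
| Two disjoint 5-cliques | 5 | 50% | 80% |
| Complete graph | 10 | 0% | 80% |

## 7. Discussion

The value $V(\Gamma)$ is caused by privacy and skew together. If every label has $\omega(\log M)$ records in total, a non-private protocol or a trusted server has vanishing excess risk [8]. The exponent $1/2$ in Assumption 2 cannot be increased. Each client can publish its $M$ loss sums for each label by the Gaussian mechanism [17]. For $\delta>0$, this gives vanishing excess risk once every label has a client with $\omega(\sqrt{M\log M\log(1/\delta)})$ records of it.

Our results differ from the closest earlier work in four ways.

(1) The scale $\sqrt M$ already appears in the selection lower bounds of [12,13]. The instance in [13] has one biased coordinate among uniform ones, and in our model a single client could solve it. Our contribution is the exact risk below this scale when clients are able to select.

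(2) Placing a special coordinate among decoys follows information-complexity proofs for set disjointness [16]. Here the clients' views overlap in an arbitrary pattern. Inequality (7) handles this with a loss only linear in the number of types.

(3) The boosting methods of [19,20] use examples of all labels together. The decomposition (4) makes two labels at a time sufficient, and Theorem 4 shows that its remainder cannot be reduced.

(4) Fractional chromatic numbers also occur in central private learning [25], for a graph whose vertices are datasets, and in the leakage of zero-error source codes [26]. Neither result concerns the division of labels among clients.

The results have limits. They are worst-case over hypothesis classes, so a particular model may do better, as in [6]. The powers of $C$ and $1/\alpha$ in Theorem 3 are not optimized, and the algorithm enumerates $\mathcal H$. For edges supported by $\Theta(\log M)$ records, Theorems 3 and 4 give bounds that need not coincide. Finally, the whole transcript is required to be private. Secure multiparty computation lies outside this model, as does multi-round shuffling, which can simulate it [27].

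## 8. Conclusions

We determined the minimax excess risk of differentially private FL under label skew for every bounded loss, at sample sizes between $\log M$ and nearly $\sqrt M$. It depends only on which pairs of labels meet at a client. The answer is given by the fractional chromatic number for classification and by graph entropy for cross-entropy. A pairwise boosting algorithm attains it, and no choice of aggregation weights or amount of interaction improves on it.

Two questions remain open: the optimal dependence on $C$ and $\alpha$, and the exact risk in the transition regions near $\log M$ and $\sqrt M$ records.

## Appendix A

**Proof of Lemma 2.** The function $B$ is nonnegative, nondecreasing, positively homogeneous and superadditive. Hence $0\le\varphi(p)\le p([C])$.

Since $\ell\le1$, we have $B(p)\le B(p_U)+p([C]\setminus U)$. Each component $W'$ of $p_U$ lies in a component $W$ of $p$, and
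$$\sum_{W'\subseteq W}B(p_{W'})\le B(p_{W\cap U})\le B(p_W).$$
These inequalities prove the first claim.

If $\varphi(p)\le\langle\lambda,p\rangle$ for all $p$, summing over a decomposition gives $V(\Gamma)\le\langle\lambda,q\rangle$.

For the converse, let $\bar V(p)$ be the right side of (2) with $p$ in place of $q$. This function is finite, positively homogeneous and superadditive, so it is concave. It has a supergradient $\lambda$ at the interior point $q$. The supergradient inequality at $0$ and $2q$ gives $\langle\lambda,q\rangle=\bar V(q)$. Hence $0\le\varphi(p)\le\bar V(p)\le\langle\lambda,p\rangle$ for all $p$, and in particular $\lambda\ge0$.

Finally, let $U=\{c:\lambda_c\le1\}$. By the first claim,
$$\varphi(p)\le\langle\lambda,p_U\rangle+p([C]\setminus U)=\sum_c\min\{\lambda_c,1\}\,p_c .$$
Thus truncating $\lambda$ at $1$ preserves the constraints and does not increase $\langle\lambda,q\rangle$. □

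## Appendix B

**Proof of Lemma 3.** Since $|v_i|\le1$, the first factor in (4) has absolute value at most $1$. Both ends of a tree edge have mass at least $\tau$. The claims about $u^e$ now follow from (4).

The entries of $u^0$ lie in $[-2,1]$. By the feasibility of $\lambda$,
$$\langle p,u^0\rangle=\varphi(p_A)-\langle\lambda,p_A\rangle+p([C]\setminus A)\le C\tau .$$

If $y\notin A$, the right side of (5) equals $1$, and the inequality holds. Otherwise, let $W$ be the component of $y$. As $e=\{y,c\}$ ranges over the tree edges at $y$, the sets $W_{e,c}$ partition $W\setminus\{y\}$. Therefore
$$\sum_eu^e(p,a')_y=-\frac1{p_y}\sum_{i\in W\setminus\{y\}}p_iv_i=v_y\ge\frac{B(p_W)}{p(W)}-\ell(a',y).$$
Adding $u^0(p)_y$ gives (5). □

## Appendix C

Throughout this appendix, $\theta$ is fixed. By (1), the datasets $D_k$ are independent given $\Pi=\pi$. The conditional law of $D_k$ is its prior law reweighted by $w_k(\pi,D_k)/f_k(\pi;\theta)$.

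**Proof of Lemma 4.** Let
$$\xi_{ij}=\mathbf 1\{x_{ij}=g_i^{\kappa_j}\}-\Pr[x_{ij}=g_i^{\kappa_j}].$$
These variables are independent and centered. They are bounded by $1$ in absolute value and have variance at most $1/4$. Differentiating $f_k$ gives
$$\sigma_{kj}=\mathbb E\Big[\sum_{i\in D_k}\xi_{ij}\ \Big|\ \Pi\Big].$$
For $k\ne l$, conditional independence yields
$$\mathbb E\,\sigma_{kj}\sigma_{lj}=\mathbb E\Big[\sum_{i\in D_k}\xi_{ij}\sum_{i'\in D_l}\xi_{i'j}\Big]=0 .$$

Put $\Phi=\sum_j\mathbb E\,\sigma_{kj}^2$. Then $\Phi=\sum_{i\in D_k}\mathbb EX_i$, where
$$X_i=\sum_j\sigma_{kj}(\Pi)\,\xi_{ij},\qquad |X_i|\le n_kM.$$
Let $\Pi'$ be the transcript obtained when record $i$ is replaced by an independent copy. Define $X_i'$ by using $\Pi'$ in place of $\Pi$ and keeping the original $\xi_{ij}$.

The transcript $\Pi'$ has the law of $\Pi$ and is independent of $x_i$. Hence $\mathbb EX_i'=0$ and $\mathbb E(X_i')^2\le\Phi/4$, so
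$$\mathbb E(X_i')_+=\mathbb E(X_i')_-\le\sqrt\Phi/4 .$$
Apply DP conditionally on the data and the copy, and integrate the tail probabilities. This gives
$$\mathbb E(X_i)_+\le\exp(\varepsilon_k)\,\mathbb E(X_i')_++\delta n_kM,\qquad \mathbb E(X_i)_-\ge\exp(-\varepsilon_k)\,\mathbb E(X_i')_--\delta n_kM.$$
Since $\varepsilon_k\le1$, we get $\mathbb EX_i\le\varepsilon_k\sqrt\Phi+2\delta n_kM$. Summing over $i$,
$$\Phi\le n_k\varepsilon_k\sqrt\Phi+2\delta n_k^2M\le\tfrac12\Phi+\tfrac12n_k^2\varepsilon_k^2+2\delta n_k^2M.$$
Thus $\Phi\le n_k^2(\varepsilon_k^2+4\delta M)$. Summing over $k$ proves the lemma. □

**Proof of Lemma 5.** Let $x_1,\dots,x_r$, with $r\le r_k$, be the exceptional records of client $k$. For $j\in\mathcal J$, define
$$\zeta_j=\prod_{i=1}^r\frac{\nu_{g_i^*,T}(x_{ij})}{\nu_{g_i^{\kappa(k)},T}(x_{ij})}.$$
Then $\rho_{kj}=\mathbb E[\zeta_j\mid\Pi]$. If $r=0$, the two laws of $D_k$ in the definition of $\rho_{kj}$ coincide, so $\rho_{kj}=1$.

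The variables $\zeta_j$ are independent, have mean $1$ and lie in $[0,\exp(rT)]$. Their variances are therefore at most $\exp(rT)$. The sum to be bounded equals $\mathbb EX$, where
$$X=\sum_{j\in\mathcal J}\mathbf 1\{\rho_{kj}(\Pi)<1\}\,(1-\zeta_j)\le|\mathcal J|.$$
Let $\mathsf Q$ be the product of the laws of $(x_1,\dots,x_r)$ and $\Pi$. Under $\mathsf Q$ and given $\Pi$, the terms of $X$ are independent and centered. Hence $\mathbb E_{\mathsf Q}X^2\le|\mathcal J|\exp(rT)$.

The true joint law has density $L=\prod_{i=1}^rL_i$ with respect to $\mathsf Q$, where
$$L_i=\frac{\Pr[x_i\mid\Pi,x_1,\dots,x_{i-1}]}{\Pr[x_i]}.$$
Under the product of the laws of $x_i$ and $(\Pi,x_1,\dots,x_{i-1})$, the event $\{L_i>6\}$ has probability at most $\Pr[L_i>6]/6$. This product law arises when the protocol receives an independent copy of record $i$. DP therefore gives
$$\Pr[L_i>6]\le\frac{\exp(\varepsilon_k)}6\Pr[L_i>6]+\delta .$$
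It follows that $\Pr[L_i>6]\le2\delta$, and so $\Pr[L>6^r]\le2r\delta$.

Finally, $\mathbb E_{\mathsf Q}\big[L^2\,\mathbf 1\{L\le6^r\}\big]\le6^r$. By Cauchy–Schwarz,
$$\mathbb EX\le2r\delta|\mathcal J|+\mathbb E_{\mathsf Q}\big[L\,\mathbf 1\{L\le6^r\}\,|X|\big]\le2r\delta|\mathcal J|+\sqrt{6^r\,|\mathcal J|\exp(rT)} .\qquad\square$$

## References

1. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In Proceedings of AISTATS, 2017.
2. Li, Q.; Diao, Y.; Chen, Q.; He, B. Federated learning on non-IID data silos: An experimental study. In Proceedings of ICDE, 2022.
3. Breitholtz, A.; Listo Zec, E.; Johansson, F.D. Federated learning with heterogeneous and private label sets. *arXiv* **2025**, arXiv:2508.18774.
4. Tan, Q.; Wu, S.; Tao, Y. Privacy-enhanced federated learning for non-IID data. *Mathematics* **2023**, *11*, 4123.
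5. Lowy, A.; Razaviyayn, M. Private federated learning without a trusted server: Optimal algorithms for convex losses. In Proceedings of ICLR, 2023.
6. Gao, C.; Lowy, A.; Zhou, X.; Wright, S.J. Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. *arXiv* **2024**, arXiv:2407.09690.
7. Cai, T.T.; Chakraborty, A.; Vuursteen, L. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. *arXiv* **2024**, arXiv:2406.06755.
8. Kasiviswanathan, S.P.; Lee, H.K.; Nissim, K.; Raskhodnikova, S.; Smith, A. What can we learn privately? *SIAM J. Comput.* **2011**, *40*, 793–826.
9. McSherry, F.; Talwar, K. Mechanism design via differential privacy. In Proceedings of FOCS, 2007.
10. Ullman, J. Tight lower bounds for locally differentially private selection. *arXiv* **2018**, arXiv:1802.02638.
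11. Duchi, J.; Rogers, R. Lower bounds for locally private estimation via communication complexity. In Proceedings of COLT, 2019.
12. Cheu, A.; Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. In Proceedings of STOC, 2021.
13. Asi, H.; Feldman, V.; Nelson, J.; Nguyen, H.L.; Talwar, K.; Zhou, S. Complexity of differentially private selection via federated APIs. *arXiv* **2026**, arXiv:2610.38789.
14. McGregor, A.; Mironov, I.; Pitassi, T.; Reingold, O.; Talwar, K.; Vadhan, S. The limits of two-party differential privacy. In Proceedings of FOCS, 2010.
15. Körner, J. Coding of an information source having ambiguous alphabet and the entropy of graphs. In Transactions of the Sixth Prague Conference on Information Theory, 1973; pp. 411–425.
16. Bar-Yossef, Z.; Jayram, T.S.; Kumar, R.; Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **2004**, *68*, 702–732.
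17. Dwork, C.; Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* **2014**, *9*, 211–407.
18. Hastie, T.; Tibshirani, R. Classification by pairwise coupling. *Ann. Stat.* **1998**, *26*, 451–471.
19. Gopalan, P.; Kalai, A.T.; Reingold, O.; Sharan, V.; Wieder, U. Omnipredictors. In Proceedings of ITCS, 2022.
20. Gopalan, P.; Hu, L.; Kim, M.P.; Reingold, O.; Wieder, U. Loss minimization through the lens of outcome indistinguishability. In Proceedings of ITCS, 2023.
21. Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pac. J. Math.* **1956**, *6*, 1–8.
22. Bun, M.; Ullman, J.; Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In Proceedings of STOC, 2014.
23. Rogers, R.; Roth, A.; Smith, A.; Thakkar, O. Max-information, differential privacy, and post-selection hypothesis testing. In Proceedings of FOCS, 2016.
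24. Cesa-Bianchi, N.; Lugosi, G. *Prediction, Learning, and Games*; Cambridge University Press: Cambridge, UK, 2006.
25. Alon, N.; Moran, S.; Schefler, H.; Yehudayoff, A. A unified characterization of private learnability via graph theory. *arXiv* **2023**, arXiv:2304.03996.
26. Liu, Y.; Ong, L.; Johnson, S.; Kliewer, J.; Sadeghi, P.; Yeoh, P.L. Information leakage in zero-error source coding: A graph-theoretic perspective. *arXiv* **2021**, arXiv:2102.01908.
27. Beimel, A.; Haitner, I.; Nissim, K.; Stemmer, U. On the round complexity of the shuffle model. In Proceedings of TCC, 2020.
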